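# Network-Dependent Limit Laws in Distributed Stochastic Approximation for Constrained Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Without constraints, the central limit theorem for the distributed Robbins-Monro algorithm does not involve the communication graph. We determine how far this property extends to the projected algorithm, for i.i.d. doubly stochastic gossip and smooth convex constraints satisfying Slater's condition. We work at a Kuhn-Tucker point with strict complementarity, a second-order condition and nondegenerate tangential noise. The active gradients may be linearly dependent. It is shown that *i)* given convergence to this point, the normalized error converges to the invariant law of a diffusion whose drift involves a Lagrange multiplier selected by the network, *ii)* this law is independent of the network, for all splittings of the objective and all observation models, if and only if the curvature term of the constraint set is linear on the normal cone. The second moment of the limit grows at most like the inverse spectral gap, and a three-dimensional quadratic problem attains this order. On that problem, with $N$ agents and pairwise gossip, it is of order $N^3$ on a ring and $N$ on the complete graph, against $O(1/N)$ for the centralized algorithm.

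## 1. Introduction

Stochastic approximation is often run by a network of agents, each of which observes one part of the objective. Consider the problem
$$\min_{\theta\in G} f(\theta),\qquad f:=\frac1N\sum_{i=1}^N f_i ,\tag{1}$$
where $G\subset\mathbb R^d$ is convex and agent $i$ has noisy access to $\nabla f_i$. The utilities $f_i$ need not be convex. A standard method alternates a local projected gradient step of size $\gamma_n$ with a random gossip step [5].

Bianchi and Jakubowicz [1] obtained a central limit theorem for this method when $G=\mathbb R^d$. Their limit is the same on every connected network, because the disagreement between agents is negligible on the scale $\sqrt{\gamma_n}$ of the error. The result was developed in [3], and the phenomenon is now called asymptotic network independence [17]. For constrained problems, [1, 2] establish almost sure convergence under linear independence of the active gradients, but give no limit law.

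Zhao, Chen and Liu [20] later proved asymptotic normality for a different algorithm, distributed dual averaging, under linear constraints. In the centralized case, Buche and Kushner [6] obtained reflected diffusion limits. Following Duchi and Ruan [8], Davis, Drusvyatskiy and Jiang [7] proved asymptotic normality of the averaged projected gradient method along an active manifold, which covers independent active gradients with strict complementarity. Network effects are known to persist when the gossip matrices are not doubly stochastic [15], and in the objective values of nonsmooth problems with step $n^{-1/2}$ [16].

In this paper, we show that the network can govern the leading-order error even with linear utilities, doubly stochastic gossip and square-summable steps. Under Assumptions 1 and 2 below, we prove three results.

- Theorem 1 gives the limit law without linear independence or an active manifold. Its second moment is bounded in terms of $1/(1-\rho)$, where $1-\rho$ is the spectral gap.
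- Theorem 2 gives a geometric condition on $G$ which is necessary and sufficient for this law to be network independent for all splittings of $f$ and all observation models.
- Theorem 3 shows, on a fixed set $G\subset\mathbb R^3$, that the order $1/(1-\rho)$ is attained.

The mechanism is the following. A tangential displacement of order $\sqrt{\gamma_n}$ shifts the curved constraints by an amount of order $\gamma_n$. The disagreement has the same order, so it helps decide which constraints the agents touch. When the multiplier is not unique, this changes the curvature that pulls the estimate back.

Several ingredients are borrowed. The curvature term comes from second-order optimality theory, where square-root sensitivity under nonunique multipliers is also classical [4, 11]. The averaging argument uses Kurtz's occupation measures [12]. The scale $\gamma_n$ in directions of sharp growth appears in [13], and the fact that averaging moves iterates off the active set was stressed in [19]. To our knowledge, the limit law and the criterion are new. We do not treat vanishing communication rates or the failure of strict complementarity.

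Section 2 describes the algorithm. Section 3 states the limit theorem and proves the criterion. Section 4 contains the proof of the limit theorem, and Section 5 gives the lower bound.

## 2. The Distributed Algorithm

### 2.1 Description of the Algorithm

Agent $i$ starts from $\theta_{0,i}\in G$ and performs two operations at each time $n\ge1$.

`[Local step]` It observes $Y_{n,i}$ and computes $\tilde\theta_{n,i}=P_G(\theta_{n-1,i}+\gamma_nY_{n,i})$, where $P_G$ is the Euclidean projection onto $G$.

`[Gossip step]` It sets $\theta_{n,i}=\sum_jW_n(i,j)\,\tilde\theta_{n,j}$.

For $\mathbf u=(u_1,\dots,u_N)$, write
$$\langle\mathbf u\rangle=\frac1N\sum_iu_i,\qquad \|\mathbf u\|^2=\frac1N\sum_i|u_i|^2,\qquad J^\perp\mathbf u=\mathbf u-\mathbf 1\otimes\langle\mathbf u\rangle .$$
Gossip matrices act on the agent index, and maps of $\mathbb R^d$ act on each $u_i$. The algorithm then reads
$$\boldsymbol\theta_n=W_nP_G(\boldsymbol\theta_{n-1}+\gamma_nY_n).\tag{2}$$
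The letters $c,C$ denote positive constants which may change from line to line.

### 2.2 Observation and Network Models

Let $\mathcal F_n=\sigma(\boldsymbol\theta_0,Y_{1:n},W_{1:n})$, and let $(\mu_{\boldsymbol\theta})$ be a probability kernel from $G^N$ to $\mathbb R^{dN}$.

**Assumption 1.**

a) The matrices $W_n$ are i.i.d., nonnegative and doubly stochastic. The spectral radius $\rho$ of $\mathbb E(W_1^\top W_1)-\mathbf 1\mathbf 1^\top/N$ satisfies $\rho<1$.

b) Given $\mathcal F_{n-1}$, the pair $(W_n,Y_n)$ has law $\mathrm{law}(W_1)\otimes\mu_{\boldsymbol\theta_{n-1}}$. Under $\mu_{\boldsymbol\theta}$, the mean of $Y_i$ is $-\nabla f_i(\theta_i)$. Some moment of $Y$ of order greater than two is bounded uniformly in $\boldsymbol\theta\in G^N$.

c) $\gamma_n=\gamma_0n^{-\xi}$ with $\gamma_0>0$ and $\xi\in(1/2,1]$.

d) $G=\{q_1\le0,\dots,q_p\le0\}$ is compact. The functions $f_i,q_j$ are $C^2$, the $q_j$ are convex, and $\max_jq_j(\theta_S)<0$ for some $\theta_S$.

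As in [1], put $\zeta=0$ if $\xi<1$ and $\zeta=1/(2\gamma_0)$ if $\xi=1$. Then $\gamma_{n-1}/\gamma_n=1+2\zeta\gamma_n+o(\gamma_n)$. The *centralized algorithm* is the one-agent algorithm which, at state $\theta$, observes $\langle Y\rangle$ with $Y\sim\mu_{\mathbf 1\otimes\theta}$.

By **A1**a), gossip preserves the average and does not increase $\sum_i\psi(u_i)$ when $\psi$ is convex. Moreover $\|J^\perp\mathbf u\|^2=\frac1{2N^2}\sum_{i,j}|u_i-u_j|^2$. Hence, for every nonempty closed convex set $K$,
$$\mathbb E\|J^\perp W_1P_K\mathbf u\|^2\le\rho\,\|J^\perp\mathbf u\|^2.\tag{3}$$
By Minkowski's inequality, $d_n=(\mathbb E\|J^\perp\boldsymbol\theta_n\|^2)^{1/2}$ satisfies $d_n\le\sqrt\rho\,(d_{n-1}+C\gamma_n)$. Therefore
$$\mathbb E\|J^\perp\boldsymbol\theta_n\|^2=O(\gamma_n^2).\tag{4}$$

## 3. Fluctuations around a Kuhn-Tucker Point

### 3.1 Framework and Assumptions

Fix $\theta_*\in\partial G$, with active set $A$. For $j\in A$, let $a_j=\nabla q_j(\theta_*)$. These vectors generate the normal cone $\mathcal N$. Let $T=\mathcal N^\perp$, let $\Pi$ be the orthogonal projector onto $T$, and let $\Pi'=I-\Pi$. On $T$, define
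$$H=\Pi\nabla^2f(\theta_*)\Pi,\qquad H_j=\Pi\nabla^2q_j(\theta_*)\Pi,\qquad h_j(x)=\tfrac12\,x\cdot H_jx\ge0 .$$
For $\nu\in\mathcal N$, let $\Lambda(\nu)=\{\lambda\in\mathbb R_+^A:\sum_j\lambda_ja_j=\nu\}$. Since $a_j\cdot(\theta_S-\theta_*)<0$, we have $\sum_j\lambda_j\le C|\nu|$ on $\Lambda(\nu)$. The *curvature term* is
$$\kappa(x,\nu)=\max_{\lambda\in\Lambda(\nu)}\sum_{j\in A}\lambda_jh_j(x),\qquad x\in T,\ \nu\in\mathcal N.\tag{5}$$

**Assumption 2.**

a) $T\neq\{0\}$, and $\nu_*:=-\nabla f(\theta_*)$ equals $\sum_{j\in A}\lambda_j^*a_j$ for some positive numbers $\lambda_j^*$.

b) There is $L>\zeta$ such that $\varphi(x):=\frac12x\cdot Hx+\kappa(x,\nu_*)\ge\frac L2|x|^2$ on $T$.

c) As $\boldsymbol\theta\to\mathbf 1\otimes\theta_*$, $\mu_{\boldsymbol\theta}$ converges weakly to $\mu_*:=\mu_{\mathbf 1\otimes\theta_*}$. The covariance $Q$ of $\Pi\langle Y\rangle$ under $\mu_*$ is positive definite on $T$.

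Condition **A2**a) is strict complementarity. For $\xi<1$, **A2**b) is the usual second-order sufficient condition. For $\xi=1$, it also includes the requirement $2L\gamma_0>1$ of [1]. The $a_j$ are **not** assumed independent.

After rescaling, the cross-section of $G$ above $x\in T$ becomes the polyhedron
$$K(x)=\{u\in T^\perp:\ a_j\cdot u+h_j(x)\le0\text{ for all }j\in A\}\subset K(0).$$
It is nonempty by Slater's condition, and $P_{K(x)}(v)$ is continuous in $(x,v)$. As the $a_j$ span $T^\perp$, this polyhedron contains no line, and
$$-\nu_*\cdot u=\sum_j\lambda_j^*|a_j\cdot u|\ge c|u|\qquad\text{for }u\in K(0).\tag{6}$$

**Lemma 1 (Curvature).** *Assume **A1**d).*

*i) $\kappa$ is continuous, and $\kappa(x,\nu)=-\max_{u\in K(x)}\nu\cdot u$.*

*ii) There is an open set $T_0\subset T$ of full Lebesgue measure such that, for $x\in T_0$, the vector $F(x,\nu)=\sum_j\lambda_jH_jx$ is the same for all maximizers $\lambda$ in (5). The map $F$ is continuous on $T_0\times\mathcal N$, with $|F(x,\nu)|\le C|x||\nu|$ and $x\cdot F(x,\nu)=2\kappa(x,\nu)$.*

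*Proof.* The formula in *i)* is linear programming duality. It shows that $\kappa(x,\cdot)$ is a minimum of finitely many linear forms. Also, (5) is locally Lipschitz in $x$, uniformly for bounded $\nu$. So $\kappa$ is continuous.

Call $I\subset A$ *bad* if some $\eta\in\mathbb R^I$ satisfies $\sum\eta_ja_j=0$ and $\sum\eta_jH_j\ne0$. Choose one such $\eta$ for each bad set. Let $T_0$ be the set where none of the resulting nonzero quadratic forms $\sum\eta_jh_j$ vanishes.

Take $x\in T_0$ and a maximizer $u$ in *i)*. Let $I$ be the set of constraints of $K(x)$ active at $u$. Any relation $\sum_I\eta_ja_j=0$ gives $\sum_I\eta_jh_j(x)=-\sum_I\eta_ja_j\cdot u=0$, so $I$ is not bad. By complementary slackness, any two maximizers $\lambda,\lambda'$ in (5) are supported on $I$. Hence $\sum(\lambda_j-\lambda'_j)H_j=0$. Finally, maximizers are locally bounded and their limits are maximizers, so $F$ is continuous. ∎

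### 3.2 The Frozen Chain

Fix $x\in T$. Let $(W_k,Y_k)$ be i.i.d. with law $\mathrm{law}(W_1)\otimes\mu_*$, and put $\eta_k=\Pi'Y_k$. The *frozen chain* on $(T^\perp)^N$ is
$$\tilde U_k=P_{K(x)}(U_{k-1}+\eta_k),\qquad R_k=U_{k-1}+\eta_k-\tilde U_k,\qquad U_k=W_k\tilde U_k.\tag{7}$$
We call $R_{k,i}\in\mathcal N$ the *reaction* on agent $i$. It satisfies $|R_{k,i}|\le|\eta_{k,i}|$ once the chain is in $K(x)^N$, which takes one step. Set
$$m^2=\mathbb E\|\eta_1-\mathbf 1\otimes\nu_*\|^2 .$$
This number measures heterogeneity and noise in the normal directions.

**Lemma 2 (Stationary reaction).** *Under **A1** and **A2**, the chain (7) has an invariant law with $\mathbb E\|U\|<\infty$ and $\mathbb E\|J^\perp U\|^2\le4m^2/(1-\rho)^2$. All invariant laws induce the same law of the reaction. If $R^x$ has this law, then $\mathbb E\langle R^x\rangle=\nu_*$ and*
$$0\le\Delta(x):=\kappa(x,\nu_*)-\frac1N\sum_i\mathbb E\,\kappa(x,R_i^x)\le\frac{2m^2}{1-\rho}.\tag{8}$$

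*Proof.* Let $u_*$ maximize $\nu_*\cdot u$ on $K(x)$, and start from $U_0=\mathbf 1\otimes u_*$. By (3) and induction,
$$(\mathbb E\|J^\perp U_k\|^2)^{1/2}\le\frac{m\sqrt\rho}{1-\sqrt\rho}\le\frac{2m}{1-\rho}.$$
Define $\mathcal E(R)=\frac1N\sum_i(-\kappa(x,R_i)-R_i\cdot u_*)$, which is nonnegative by Lemma 1. Since $R_{k,i}$ is normal to $K(x)$ at $\tilde U_{k,i}$,
$$\|U_{k-1}+\eta_k-U_0\|^2=\|\tilde U_k-U_0\|^2+2\mathcal E(R_k)+\|R_k\|^2 .$$
Expand the left side, using $\mathbb E\langle\eta_k\rangle=\nu_*$ and $\mathbb E\|\eta_k\|^2=|\nu_*|^2+m^2$. The cross term with $J^\perp U_{k-1}$ has expectation at most $2m^2\sqrt\rho/(1-\sqrt\rho)$. As $\|U_k-U_0\|\le\|\tilde U_k-U_0\|$, summation gives
$$\frac1n\sum_{k=1}^n\mathbb E\Big[2\mathcal E(R_k)+\|R_k\|^2+2\nu_*\cdot(u_*-\langle U_{k-1}\rangle)\Big]\le|\nu_*|^2+\frac{4m^2}{1-\rho}.\tag{9}$$
All three terms in the bracket are nonnegative. By (6), the Cesàro means of $\mathbb E\|U_k\|$ are bounded. The chain is Feller, so a limit of its Cesàro-averaged laws is invariant and has the stated moments. Under that law, stationarity of $\mathbb E\langle U_k\rangle$ yields $\mathbb E\langle R_k\rangle=\nu_*$.

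Now drive two copies of the chain with the same inputs. Projections are firmly nonexpansive, so
$$\|U_k-U'_k\|^2+\|R_k-R'_k\|^2\le\|U_{k-1}-U'_{k-1}\|^2 .$$
Thus $R_k-R_k'\to0$ almost surely. Consequently $R_k$ converges in law to the same limit $R^x$ from every initial law.

Fatou's lemma in (9), with $\mathbb E\|R^x\|^2\ge|\nu_*|^2$, gives $\mathbb E\,\mathcal E(R^x)\le2m^2/(1-\rho)$. It remains to note that $\mathbb E\,\mathcal E(R^x)=\Delta(x)$. ∎

### 3.3 Limit Theorem

For $x\in T_0$, define
$$b(x)=(\zeta I-H)x-\frac1N\sum_i\mathbb E\,F(x,R_i^x),\tag{10}$$
and put $b=0$ elsewhere. This function is Borel: the expectations are pointwise limits of the continuous functions $x\mapsto\mathbb EF(x,R_{k,i})$ obtained from $U_0=0$. By Lemmas 1 and 2, $|b(x)|\le C|x|$ and, on $T_0$,
$$x\cdot b(x)=\zeta|x|^2-2\varphi(x)+2\Delta(x)\le-(L-\zeta)|x|^2+\frac{4m^2}{1-\rho}.\tag{11}$$
Let $B$ be a Brownian motion on $T$ with covariance $Q$, and consider
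$$dX_t=b(X_t)\,dt+dB_t.\tag{12}$$

We use the following classical facts. For a Borel drift of linear growth and $Q$ positive definite, (12) has a unique weak solution. This solution is strong Feller, and its transition probabilities are equivalent to Lebesgue measure [10, 18]. Under the drift inequality (11), it has a unique invariant law $\pi$, with finite second moment. Its law at time $t$ tends to $\pi$ in total variation, uniformly over bounded sets of starting points [14].

As in [1], convergence in law of $Z_n$ to $Z$ *given an event* $E$ means that $\mathbb E[\psi(Z_n)1_E]\to\mathbb E[\psi(Z)]\,\mathbb P(E)$ for all bounded continuous $\psi$.

**Theorem 1.** *Assume **A1** and **A2**, and let $Z\sim\pi$. Given the event $\{\boldsymbol\theta_n\to\mathbf 1\otimes\theta_*\}$,*
$$\gamma_n^{-1/2}(\boldsymbol\theta_n-\mathbf 1\otimes\theta_*)\xrightarrow{\ \mathcal D\ }\mathbf 1\otimes Z .$$
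*Moreover,*
$$\mathbb E\big[2\varphi(Z)-\zeta|Z|^2\big]=\tfrac12\operatorname{tr}Q+2\,\mathbb E\Delta(Z),\tag{13}$$
$$\mathbb E|Z|^2\le\frac1{L-\zeta}\Big(\frac{\operatorname{tr}Q}2+\frac{4m^2}{1-\rho}\Big).\tag{14}$$

Formulas (13) and (14) follow from (11) and Itô's formula for $|X_t|^2$ in the stationary regime. The convergence is proved in Section 4.

Since $\mathbb E\langle R^x\rangle=\nu_*$, the average in (10) equals $\sum_j\bar\lambda_j(x)H_jx$ for some $\bar\lambda(x)\in\Lambda(\nu_*)$. Thus the drift is given by the Hessian of the Lagrangian, at a multiplier which the network selects through (7).

### 3.4 Influence of the Network Topology

Say that $G$ has *additive curvature* at $\theta_*$ if $\kappa(x,\cdot)$ is linear on $\mathcal N$ for every $x\in T$. By Lemma 1, this means that every $K(x)$ is a translate of $K(0)$. For $\delta\in(0,1]$, let $W^\delta=(1-\delta)I+\delta\mathbf 1\mathbf 1^\top/N$.

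**Theorem 2.** *Fix $G$, $f$, $\theta_*$ and $(\gamma_n)$ satisfying **A1**c–d) and **A2**a–b).*

*i) Suppose that $G$ has additive curvature at $\theta_*$. For every $N$, splitting of $f$, observation model and network satisfying **A1** and **A2**, the law $\pi$ is that of the centralized algorithm.*

*ii) Otherwise, there exist a splitting of $f$ with each $f_i-f$ linear, and a Gaussian observation model satisfying **A1** and **A2**, such that the networks $W_n\equiv W^1$ and $W_n\equiv W^\delta$ give different laws $\pi$ for all sufficiently small $\delta$.*

*Proof.* *i)* If $\kappa(x,\cdot)$ is linear, a sum of maximizers in (5) for $\nu$ and $\nu'$ is a maximizer for $\nu+\nu'$. So $F(x,\cdot)$ is linear too, and Lemma 2 gives $b(x)=(\zeta I-H)x-F(x,\nu_*)$. Both $b$ and $Q$ are the same for the centralized algorithm.

*ii)* Take one agent per active constraint, so that $A=\{1,\dots,N\}$. Put $\nu_i=N\lambda_i^*a_i$ and $f_i(\theta)=f(\theta)+(\nu_*-\nu_i)\cdot\theta$. These functions average to $f$. Add to the gradients independent centered Gaussian noises on $T$, with covariance $N\sigma^2I$. Then $Q=\sigma^2I$ and $\eta_k=\boldsymbol\nu:=(\nu_i)_i$. Write $b_\delta,\Delta_\delta$ for the functions associated with $W^\delta$. Neither they nor $m$ depend on $\sigma$.

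Fix $x$, and let $v_i$ maximize $\nu_i\cdot u$ on $K(x)$, so that $P_{K(x)}(\mathbf v+\boldsymbol\nu)=\mathbf v$. Firm nonexpansiveness and convexity of the squared norm give
$$\|\tilde U_k-\mathbf v\|^2+\|R_k-\boldsymbol\nu\|^2\le\|U_{k-1}-\mathbf v\|^2,\qquad \|U_k-\mathbf v\|^2\le\|\tilde U_k-\mathbf v\|^2+\delta\|\mathbf v\|^2 .$$
Averaging over $k$ yields $\mathbb E\|R^x-\boldsymbol\nu\|^2\le\delta\|\mathbf v\|^2$. Hence, as $\delta\to0$,
$$\Delta_\delta(x)\to\Delta_0(x):=\kappa(x,\nu_*)-\sum_i\lambda_i^*\kappa(x,a_i)=\sum_i\lambda_i^*\,a_i\cdot(v_i-u_*),$$
with $u_*$ as in the proof of Lemma 2. If $\Delta_0(x)=0$, then $u_*$ maximizes every $a_i\cdot u$ on $K(x)$, and $\kappa(x,\cdot)$ is linear. So $\Delta_0$ is not identically zero. It is continuous, nonnegative and homogeneous of degree two, and it is bounded away from zero on some ball $O\subset T$.

Let $Z$ have the limit law for $\delta=1$, and take $\sigma\ge1$. By (14), $Z/\sigma$ lies in a fixed ball with probability at least $1/2$. Its law is invariant for a diffusion with identity covariance and drift $b_1(\sigma x)/\sigma$, which is bounded by $C|x|$. Girsanov's formula, applied to paths staying in a fixed larger ball up to time one, gives $\mathbb P(Z/\sigma\in O)\ge c$ uniformly in $\sigma$. Thus $\mathbb E\Delta_0(Z)\ge c\sigma^2$.

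Fix $\sigma$ such that $\mathbb E\Delta_0(Z)>2m^2$. By Fatou's lemma and (8), for all small $\delta$,
$$\mathbb E\Delta_\delta(Z)>2m^2\ge\mathbb E\Delta_1(Z).$$
So the law of $Z$ cannot satisfy (13) for both networks. ∎

**Corollary 1.** *Assume **A1** and **A2**. Suppose that the $a_j$ are linearly independent, or that the active constraints are affine. Then, on every network, $Z$ is a centered Gaussian vector in $T$ whose covariance $\Sigma$ solves*
$$(H_*-\zeta I)\Sigma+\Sigma(H_*-\zeta I)=Q,\qquad H_*=H+\sum_j\lambda_j^*H_j .$$

Indeed, in both cases the curvature is additive and $b(x)=(\zeta I-H_*)x$.

## 4. Proof of Theorem 1

We may assume that $\theta_*=0$ and $f(0)=0$.

**Step 1:** *A localized algorithm.*

Let $G_r=G\cap\{|\theta|\le r\}$. Take $r\le\min(1,|\theta_S|)$ so small that the constraints outside $A$ are inactive on $G_r$. In Steps 1 to 5 we run (2) with $G_r$ in place of $G$, from an arbitrary deterministic time and state. Estimate (4) still holds.

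The optimality conditions for the projection read
$$\tilde\theta_{n,i}=\theta_{n-1,i}+\gamma_n(Y_{n,i}-\nu_{n,i}),\qquad \nu_{n,i}=\sum_{j\in A}\lambda_{n,ij}\nabla q_j(\tilde\theta_{n,i})+\lambda_{n,i0}\,\tilde\theta_{n,i}.\tag{15}$$
The multipliers are nonnegative and vanish on inactive constraints. We choose those of least norm. Both $|\nu_{n,i}|$ and $|Y_{n,i}-\nu_{n,i}|$ are at most $|Y_{n,i}|$.

The point $w=r\theta_S/(2|\theta_S|)$ satisfies $q_j(w)\le-cr$ for $j\in A$. Taking the scalar product of $\nu_{n,i}$ with $\tilde\theta_{n,i}-w$ and using convexity, we obtain
$$\sum_{j\in A}\lambda_{n,ij}+r\lambda_{n,i0}\le C|Y_{n,i}|,\qquad\text{with $C$ independent of $r$}.\tag{16}$$

**Step 2:** *The two scales.*

For $x=\Pi\theta$ and $y=\Pi'\theta$, put
$$D\theta=x+2y,\qquad V(\theta)=|x|^2+2|y|^2,\qquad\omega(\theta)=|x|^2+|y|.$$
Let $\psi$ be $f$ or one of the $q_j$, $j\in A$. Then $\psi(0)=0$ and $\nabla\psi(0)\in T^\perp$. Taylor's formula gives, as $\theta\to0$,
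$$\psi(\theta)=\nabla\psi(0)\cdot y+\tfrac12x\cdot\nabla^2\psi(0)x+o(\omega),\qquad\nabla\psi(\theta)\cdot D\theta=2\psi(\theta)+o(\omega).\tag{17}$$

Let $\theta\in G$. For every $\lambda\in\Lambda(\nu_*)$ we have $f\ge f+\sum\lambda_jq_j$, so $f(\theta)\ge\varphi(x)-o(\omega)$. Also $a_j\cdot y\le q_j(\theta)\le0$, so (6) gives $f(\theta)\ge c|y|-C|x|^2-o(\omega)$. Fix $L'\in(\zeta,L)$. A convex combination of these two bounds shows that, for small $r$,
$$f\ge\tfrac{L'}2V+c\,\omega\quad\text{on }G_r,\qquad\text{with $c$ independent of $r$}.\tag{18}$$

By convexity of $V$,
$$V(\tilde\theta_{n,i})-V(\theta_{n-1,i})\le2\gamma_n(Y_{n,i}-\nu_{n,i})\cdot D\tilde\theta_{n,i}.$$
By (16), (17) and complementary slackness, $-\nu_{n,i}\cdot D\tilde\theta_{n,i}\le\epsilon(r)|Y_{n,i}|\,\omega(\tilde\theta_{n,i})$. Here $\epsilon(r)$ denotes a quantity tending to zero with $r$. The ball constraint contributes with the favorable sign.

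Let $v_n=\frac1N\sum_iV(\theta_{n,i})$. Gossip does not increase this average, and the functions $\omega$ and $\theta\mapsto\nabla f_i(\theta)\cdot D\theta$ are Lipschitz on $G$. Therefore
$$\mathbb E[v_n|\mathcal F_{n-1}]\le v_{n-1}-4\gamma_nf(\langle\boldsymbol\theta_{n-1}\rangle)+\epsilon(r)\gamma_n\omega(\langle\boldsymbol\theta_{n-1}\rangle)+C\gamma_n\big(\|J^\perp\boldsymbol\theta_{n-1}\|+\gamma_n\big).\tag{19}$$
We now fix $r$ small enough. From (4), (18) and $v_n\le V(\langle\boldsymbol\theta_n\rangle)+2\|J^\perp\boldsymbol\theta_n\|^2$, we get
$$\mathbb Ev_n\le(1-2L'\gamma_n)\mathbb Ev_{n-1}-c\gamma_n\mathbb E\,\omega(\langle\boldsymbol\theta_{n-1}\rangle)+C\gamma_n^2.\tag{20}$$
Since $L'>\zeta$, the sequence $\mathbb Ev_n/\gamma_n$ is bounded.

For the rest of this section, set
$$X_n=\gamma_n^{-1/2}\Pi\langle\boldsymbol\theta_n\rangle,\qquad U_n=\gamma_n^{-1}\Pi'\boldsymbol\theta_n,\qquad\tau_n=\sum_{k=1}^n\gamma_k,$$
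and $\mathcal I_n(t)=\{k>n:\tau_{k-1}\le\tau_n+t\}$. For fixed $t$, the ratio $\gamma_n/\gamma_k$ is bounded on $\mathcal I_n(t)$, uniformly in $n$. Summing (20) over this window and using (4), we arrive at
$$\mathbb E\|\boldsymbol\theta_n\|^2\le C\gamma_n,\qquad\sum_{k\in\mathcal I_n(t)}\gamma_k\,\mathbb E\|U_{k-1}\|\le C_t.\tag{21}$$

**Step 3:** *The normal component is negligible at every large time.*

Since $0\in G_r$, we have $\nu_{n,i}\cdot\tilde\theta_{n,i}\ge0$. By (15) and (16),
$$|\Pi\nu_{n,i}|\le C|Y_{n,i}||\tilde\theta_{n,i}|.\tag{22}$$
Hence $-\nu_{n,i}\cdot\Pi'\tilde\theta_{n,i}\le C|Y_{n,i}||\tilde\theta_{n,i}|^2$. Repeat the computation of Step 2 with $|\Pi'\theta|^2$ in place of $V$, using $\nu_*\cdot\Pi'\theta\le0$ on $G$. It gives
$$\mathbb E\big[\|\Pi'\boldsymbol\theta_n\|^2\,\big|\,\mathcal F_{n-1}\big]\le\|\Pi'\boldsymbol\theta_{n-1}\|^2+C\gamma_n\big(\|\boldsymbol\theta_{n-1}\|^2+\|J^\perp\boldsymbol\theta_{n-1}\|+\gamma_n\big).$$
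The last term has expectation $O(\gamma_n^2)$.

Fix $t\in(0,1)$. By (21), for large $n$ there is $k<n$ with $\tau_n-\tau_k\le2t$ and $\mathbb E\|U_k\|\le C/t$. Conditional Jensen's inequality and the bound $\min(s^2,1)\le s$ give
$$\mathbb E\min\big(\gamma_n^{-1}\|\Pi'\boldsymbol\theta_n\|^2,1\big)\le C\sqrt{\gamma_n}/t+Ct .$$
Let $n\to\infty$, then $t\to0$. Together with the $L^2$ bound in (21), this proves
$$\gamma_n^{-1/2}\,\mathbb E\|\Pi'\boldsymbol\theta_n\|\to0.\tag{23}$$

**Step 4:** *Interpolated process and tightness.*

Let $M_n$ be $\Pi\langle Y_n-\nu_n\rangle$ minus its conditional mean given $\mathcal F_{n-1}$, and let
$$\Phi_n=\mathbb E\Big[\frac1N\sum_i\sum_{j\in A}\lambda_{n,ij}H_jX_{n-1}\,\Big|\,\mathcal F_{n-1}\Big].$$
By (16), $|\Phi_n|\le C|X_{n-1}|$. Average (15), project onto $T$, and expand $\nabla f$ and the $\nabla q_j$ at the origin. This yields
$$X_n=X_{n-1}+\gamma_n\big[(\zeta I-H)X_{n-1}-\Phi_n+e_n\big]+\sqrt{\gamma_n}\,M_n,$$
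where
$$\sqrt{\gamma_n}\,|e_n|\le C\big(\|J^\perp\boldsymbol\theta_{n-1}\|+\|\Pi'\boldsymbol\theta_{n-1}\|+\gamma_n\big)+\epsilon_n\|\boldsymbol\theta_{n-1}\|$$
for a bounded sequence $\epsilon_n$ tending to zero in probability. For the ball constraint we used $\lambda_{n,i0}|\tilde\theta_{n,i}|\le C|Y_{n,i}||\tilde\theta_{n,i}|^2$, which holds because $\lambda_{n,i0}=0$ unless $|\tilde\theta_{n,i}|=r$. By (4), (21) and (23), $\mathbb E|e_n|\to0$.

By (22), **A1**b) and **A2**c), the conditional covariance of $M_n$ tends to $Q$ in $L^1$. Some moment of $M_n$ of order greater than two is bounded.

Fix a horizon $t_0$. For $t\le t_0$, let $k$ be such that $\tau_{k-1}\le\tau_n+t<\tau_k$, and define
$$X^n_t=X_{k-1},\qquad U^n_t=U_{k-1},\qquad\Phi^n_t=\Phi_k,\qquad B^n_t=\sum_{n<l<k}\sqrt{\gamma_l}\,M_l .$$
Let $\Psi^n_t=\int_0^t\Phi_s^n\,ds$ and $\Gamma^n(dt,d\mathbf u)=dt\,\delta_{U_t^n}(d\mathbf u)$.

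The martingale functional central limit theorem [9, Theorem 7.1.4] shows that $B^n$ converges to a Brownian motion with covariance $Q$. The drift terms are bounded in $L^2(dt\otimes\mathbb P)$, so their integrals are tight in the space of continuous paths. The random measures $\Gamma^n$ are tight by (21). Let $(X,B,\Psi,\Gamma)$ be a joint limit in law along a subsequence. Then $\Gamma=dt\,\Gamma_t(d\mathbf u)$, the path $\Psi$ is absolutely continuous, and
$$X_t=X_0+\int_0^t(\zeta I-H)X_s\,ds-\Psi_t+B_t,\qquad|\dot\Psi_t|\le C|X_t|.\tag{24}$$

By uniform integrability, $B$ remains a martingale in the filtration of $(X,B,\Psi)$, and hence is a Brownian motion in that filtration. Girsanov's theorem, applied up to the exit times of large balls, shows that $X_t$ has a density for $t>0$. In particular, almost surely, $X_t\in T_0$ for almost every $t$.

**Step 5:** *Identification of the drift.*

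We first examine one iteration. Take deterministic states and observations along a sequence $k\to\infty$, such that
$$X_{k-1}\to x,\qquad U_{k-1}\to\mathbf u,\qquad\|J^\perp\boldsymbol\theta_{k-1}\|=O(\gamma_k),\qquad Y_k\to\mathbf y .$$
Then $\gamma_k^{-1/2}\Pi\tilde\theta_{k,i}\to x$, and the ball constraint is eventually inactive. The vectors $\gamma_k^{-1}\Pi'\tilde\theta_{k,i}$ and the multipliers are bounded. By (15) and (17), any of their limit points $(\tilde u_i,\lambda_i)$ satisfies
$$\tilde u_i\in K(x),\qquad u_i+\Pi'y_i-\tilde u_i=\sum_j\lambda_{ij}a_j,\qquad\lambda_{ij}\big(a_j\cdot\tilde u_i+h_j(x)\big)=0 .$$
So $\tilde u_i=P_{K(x)}(u_i+\Pi'y_i)$, and $\lambda_i$ is a maximizer in (5) for the reaction $R_i=u_i+\Pi'y_i-\tilde u_i$. If $x\in T_0$, Lemma 1 gives $\sum_j\lambda_{k,ij}H_jX_{k-1}\to F(x,R_i)$.

Let $\mathsf P_x$ be the transition kernel of (7). Let $\bar F(x,\mathbf u)$ be the mean of $\frac1N\sum_iF(x,R_{1,i})$ when (7) starts from $\mathbf u$. It is continuous on $T_0\times(T^\perp)^N$. Take $\psi$ bounded and continuous on $(T^\perp)^N$, and $\chi$ continuous with compact support in $T_0\times(T^\perp)^N$. Consider the bounded quantities
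$$\mathbb E[\psi(U_k)|\mathcal F_{k-1}]-\mathsf P_{X_{k-1}}\psi(U_{k-1}),\qquad\chi(X_{k-1},U_{k-1})\big(\Phi_k-\bar F(X_{k-1},U_{k-1})\big).\tag{25}$$
For each $C_1$, both tend to zero uniformly on the set
$$|X_{k-1}|+\|U_{k-1}\|+\gamma_k^{-1}\|J^\perp\boldsymbol\theta_{k-1}\|\le C_1 .$$
To see this, extract a convergent sequence of rescaled states and realize $\mu_{\boldsymbol\theta_{k-1}}\to\mu_*$ as almost sure convergence. Then apply the preceding paragraph, with uniform integrability supplied by (16) and **A1**b). By (4) and (21), the complement of this set has $dt\otimes\mathbb P$-measure at most $C/C_1$ on our window. So the quantities (25) tend to zero in $L^1(dt\otimes\mathbb P)$.

Next, the sum
$$\sum_{k\in\mathcal I_n(t)}\gamma_k\big(\mathbb E[\psi(U_k)|\mathcal F_{k-1}]-\psi(U_{k-1})\big)$$
tends to zero in $L^2$. Indeed, it differs from $\sum\gamma_k(\psi(U_k)-\psi(U_{k-1}))$ by a martingale of variance $O(\gamma_n)$, and the latter sum is $O(\gamma_n)$ by summation by parts. Therefore
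$$\int_0^t\!\!\int(\mathsf P_{X_s}\psi-\psi)\,d\Gamma_s\,ds=0\quad\text{a.s.}$$
Using rational $t$ and a countable determining family of functions $\psi$, we see that $\Gamma_s$ is invariant for $\mathsf P_{X_s}$ for almost every $s$. By Lemma 2,
$$\int\bar F(X_s,\mathbf u)\,\Gamma_s(d\mathbf u)=(\zeta I-H)X_s-b(X_s).\tag{26}$$

If $0\le\chi\le1$, the second part of (25) and the Cauchy–Schwarz inequality give
$$\mathbb E\Big|\Psi_t-\int_0^t\!\!\int(\chi\bar F)(X_s,\mathbf u)\,\Gamma_s(d\mathbf u)\,ds\Big|\le C\Big(\mathbb E\int\big(1-\chi(X_s,\mathbf u)\big)\,d\Gamma\Big)^{1/2}.$$
Let $\chi$ increase to one on $T_0\times(T^\perp)^N$. The right side vanishes by the end of Step 4. On the left, dominated convergence applies, since $\Gamma_s$ is carried by $K(X_s)^N$, where $|\bar F|\le C|X_s|$. By (24) and (26), $X$ solves (12).

Thus, for every $t>0$, each limit law of the sequence $(X_n)$ is the law at time $t$ of a solution of (12). This follows by starting the window at an index $n'$ with $\tau_n-\tau_{n'}\to t$. The initial law of that solution has a second moment bounded independently of $t$, by (21). Letting $t\to\infty$ shows that $X_n$ converges in law to $\pi$. By (4) and (23), $\gamma_n^{-1/2}\boldsymbol\theta_n$ converges in law to $\mathbf 1\otimes Z$.

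**Step 6:** *Removing the localization.*

The convergence just proved holds from every initial time and state. By the Markov property, it holds given any event of any $\mathcal F_k$. By approximation, it holds given any event of $\sigma(\bigcup_k\mathcal F_k)$.

For the original algorithm, $\gamma_nY_n\to0$ almost surely because $\sum\gamma_n^2<\infty$. So $\{\boldsymbol\theta_n\to0\}$ is, up to a null set, the increasing union of the events
$$E_k=\{\boldsymbol\theta_n\to0\}\cap\{|\theta_{k,i}|<r\text{ and }|\tilde\theta_{n,i}|<r\text{ for all $i$ and all }n>k\}.$$
If either $P_G(v)$ or $P_{G_r}(v)$ has norm less than $r$, these projections are equal. Hence, given $\boldsymbol\theta_k\in G_r^N$, the laws of the two algorithms agree on $E_k$. The convergence therefore holds given $E_k$. Letting $k\to\infty$ completes the proof. ∎

## 5. Application: A Lower Bound in Dimension Three

### 5.1 Framework

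Write $\theta=(x,y,z)$, and consider
$$G=\{\,|y|\le z,\ \ x^2/2\le z,\ \ z\le1\,\},\qquad f_i(\theta)=z+\tfrac H2x^2-4s_iy,$$
where $-1<H\le0$, $s\in[-1,1]^N$ and $\sum_is_i=0$. Take $\xi\in(1/2,1)$ and $Y_{n,i}=-\nabla f_i(\theta_{n-1,i})+\varepsilon_{n,i}$. The noises $\varepsilon_{n,i}\in[-1,1]^3$ are i.i.d. and centered, and their first coordinate has variance $\sigma^2>0$.

Three smooth constraints are active at $\theta_*=0$. The space $T$ is the $x$-axis, $\nu_*=(0,0,-1)$, and
$$\mathcal N=\{(0,\alpha,-\ell):|\alpha|\le\ell\},\qquad\kappa\big(x,(0,\alpha,-\ell)\big)=(\ell-|\alpha|)\,x^2/2 .$$
The curvature is not additive. Assumption 2 holds with $\lambda_j^*=1/3$, $L=1+H$ and $Q=\sigma^2/N$.

**Theorem 3.** *On every network satisfying **A1**a), $\boldsymbol\theta_n\to0$ almost surely, so the convergence in Theorem 1 holds without conditioning. Identify $Z$ with its first coordinate.*

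*i) Let $H=0$, $N$ be even, $s_i=(-1)^i$ and $W_n\equiv W^\delta$. Let the noise act on the first coordinate only. Then $Z$ has density proportional to*
$$\exp\Big(-\frac{2N}{\sigma^2}\int_0^{|x|}t\,\min\big\{1,(\delta t^2/2-3)^+\big\}\,dt\Big).$$
*In particular $\mathbb EZ^2\ge2/(1-\rho)$, whatever $N$ and $\sigma$. The centralized limit is Gaussian with variance $\sigma^2/(2N)$.*

*ii) Let $H=10^{-5}-1$. Suppose that $\|s\|^2\ge1/2$ and $s^\top\mathbb E(W_1)=(1-\delta)s^\top$, with $0<\delta\le1-\rho\le1/32$. Then, for an absolute constant $C$,*
$$\frac1{24(1-\rho)}\le\mathbb EZ^2\le\frac C{1-\rho}.$$
*The second moment of the centralized limit is at most $C/N$.*

We first prove convergence. Here $D\theta=(x,2y,2z)$ and $\nabla f\cdot D\theta=2f$ exactly. Moreover $\nabla q_j\cdot D\theta\ge0$ wherever $q_j$ is active. So (19) holds on all of $G$, with $\epsilon(r)=0$. Also $f\ge(1+H)z\ge(1+H)V/6$ on $G$. The Robbins–Siegmund supermartingale theorem and (4) now give $\boldsymbol\theta_n\to0$ almost surely.

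In the frozen chain, write $U_i=(y_i,z_i)$ and $R_i=(\alpha_i,-\ell_i)$. The drift is $b(x)=-(H+\lambda(x))x$, where
$$\lambda(x)=\frac1N\sum_i\mathbb E\big(\ell_i-|\alpha_i|\big)$$
is the stationary load on the curved constraint. This function is even. The density of $Z$ is therefore proportional to
$$\exp\Big(-\frac2Q\int_0^{|x|}(H+\lambda(t))\,t\,dt\Big).$$
If $H+\lambda\le0$ on $(0,x_0]$, this density is nondecreasing in $|x|$ on $[-x_0,x_0]$, and so
$$\mathbb EZ^2\ge x_0^2/3.\tag{27}$$

### 5.2 Deterministic Gossip

We prove *i)*. Here $\eta_{k,i}=(4s_i,-1)$. Let $y_0$ be the point of $[3/\delta,4/\delta]$ nearest to $x^2/2$. Put $z_0=\max(y_0,x^2/2)$ and $w=4-\delta y_0\in[0,1]$. We claim that
$$U_i=((1-\delta)y_0s_i,\,z_0),\qquad\tilde U_i=(y_0s_i,\,z_0),\qquad R_i=w\,(s_i,-1)+(1-w)(0,-1)$$
is a fixed point of (7).

The identities $U+\eta=\tilde U+R$ and $U=W^\delta\tilde U$ are immediate, and $\tilde U_i\in K(x)$. If $w>0$ then $z_0=y_0$, and if $w<1$ then $z_0=x^2/2$. So $R_i$ is normal to $K(x)$ at $\tilde U_i$, which proves the claim.

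By Lemma 2, $\lambda(x)=1-w=\min\{1,(\delta x^2/2-3)^+\}$. This gives the density. Taking $x_0^2=6/\delta$ in (27) gives $\mathbb EZ^2\ge2/\delta$, and $1-\rho=\delta(2-\delta)\ge\delta$. For the centralized algorithm, $(0,x^2/2)$ is a fixed point with reaction $(0,-1)$, so $\lambda\equiv1$.

### 5.3 Random Gossip

We prove *ii)*. The upper bounds follow from (14): we have $m^2\le18$ for the network, while $m^2\le2/N$ and $\rho=0$ for the centralized algorithm.

Put $g=1-\rho$ and $a=1/(8g)$. Fix $x$ with $0<x^2\le a$, and run (7) under the invariant law of Lemma 2. Let $S=\frac1N\sum_is_iy_i$. Stationarity gives
$$\mathbb ES=(1-\delta)\Big(\mathbb ES+4\|s\|^2-\frac1N\sum_is_i\,\mathbb E\alpha_i\Big).$$
Since $\frac1N\sum_i\mathbb E|\alpha_i|\le\frac1N\sum_i\mathbb E\ell_i=1$, we obtain $\mathbb ES\ge(1-\delta)/\delta\ge1/(2g)$.

Let $\beta$ be the proportion of agents with $|y_i|>a$. We claim that
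$$S\le2a+3\sqrt\beta\,\|J^\perp\mathbf y\|.\tag{28}$$
If $\beta>1/2$, this follows from $S\le\|J^\perp\mathbf y\|$. Otherwise at least half of the $y_i$ lie in $[-a,a]$, so $|\langle\mathbf y\rangle|\le a+\sqrt2\,\|J^\perp\mathbf y\|$. Then $\|\mathbf y\|\le a+3\|J^\perp\mathbf y\|$, and (28) follows from $S\le a+\sqrt\beta\,\|\mathbf y\|$.

Lemma 2 gives $\mathbb E\|J^\perp\mathbf y\|^2\le100/g^2$. Taking expectations in (28) and using the Cauchy–Schwarz inequality, we find $\mathbb E\beta\ge120^{-2}>10^{-5}$.

Now perform one step from $(y_i,z_i)$, and let $\varepsilon_i^z$ be the third coordinate of the noise. The load $\ell_i-|\alpha_i|$ vanishes unless the projected height equals $x^2/2$. In that case,
$$0\le\ell_i=x^2/2-z_i+1-\varepsilon_i^z\le1-\varepsilon_i^z .$$
This forces $|y_i|\le z_i\le x^2/2+2\le a$, where the last inequality uses $g\le1/32$. As $1-\varepsilon_i^z$ is nonnegative, has mean one and is independent of the state,
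$$\lambda(x)\le\frac1N\sum_i\mathbb E\big[(1-\varepsilon_i^z)1_{\{|y_i|\le a\}}\big]=1-\mathbb E\beta<-H .$$
Applying (27) with $x_0^2=a$ gives the lower bound. ∎

To conclude, consider the pairwise gossip of [5], which is the example used in [1] to illustrate network independence. At each time an edge is drawn uniformly and its two endpoints average their values, so that $\mathbb E(W_1^\top W_1)=\mathbb E(W_1)$. The spectral gap is $(1-\cos(2\pi/N))/N$ on the ring and $1/(N-1)$ on the complete graph. On both graphs, $s_i=\cos(2\pi i/N)$ is an eigenvector with $\delta=1-\rho$ and $\|s\|^2=1/2$.

**Corollary 2.** *Consider the problem of Theorem 3 ii) with $s_i=\cos(2\pi i/N)$ and $N\ge33$. Under pairwise gossip, $\mathbb EZ^2$ is of order $N^3$ on the ring and of order $N$ on the complete graph, up to absolute constants. For the centralized algorithm with the same utilities, noise and step sizes, it is $O(1/N)$.*

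## References

[1] P. Bianchi and J. Jakubowicz. Distributed stochastic approximation for constrained and unconstrained optimization. arXiv:1104.2773, 2011.

[2] P. Bianchi and J. Jakubowicz. Convergence of a multi-agent projected stochastic gradient algorithm for non-convex optimization. *IEEE Trans. Automat. Control*, 2013.

[3] P. Bianchi, G. Fort and W. Hachem. Performance of a distributed stochastic approximation algorithm. *IEEE Trans. Inform. Theory*, 2013.

[4] J. F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems*. Springer, 2000.

[5] S. Boyd, A. Ghosh, B. Prabhakar and D. Shah. Randomized gossip algorithms. *IEEE Trans. Inform. Theory*, 2006.

[6] R. Buche and H. J. Kushner. Rate of convergence for constrained stochastic approximation algorithms. *SIAM J. Control Optim.*, 2002.

[7] D. Davis, D. Drusvyatskiy and L. Jiang. Asymptotic normality and optimality in nonsmooth stochastic approximation. arXiv:2301.06632, 2023.

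[8] J. Duchi and F. Ruan. Asymptotic optimality in stochastic optimization. *Ann. Statist.*, 2021.

[9] S. N. Ethier and T. G. Kurtz. *Markov Processes: Characterization and Convergence*. Wiley, 1986.

[10] I. Karatzas and S. E. Shreve. *Brownian Motion and Stochastic Calculus*, 2nd ed. Springer, 1991.

[11] H. Kawasaki. An envelope-like effect of infinitely many inequality constraints on second-order necessary conditions for minimization problems. *Math. Programming*, 1988.

[12] T. G. Kurtz. Averaging for martingale problems and stochastic approximation. In *Applied Stochastic Analysis*. Springer, 1992.

[13] K. Law, N. Walton and S. Yang. Exponential concentration in stochastic approximation. arXiv:2208.07243, 2022.

[14] S. P. Meyn and R. L. Tweedie. Stability of Markovian processes III: Foster–Lyapunov criteria for continuous-time processes. *Adv. Appl. Probab.*, 1993.

[15] G. Morral, P. Bianchi and G. Fort. Success and failure of adaptation-diffusion algorithms with decaying step size in multiagent networks. *IEEE Trans. Signal Process.*, 2017.

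[16] A. Olshevsky. Asymptotic network independence and step-size for a distributed subgradient method. arXiv:2003.06739, 2020.

[17] S. Pu, A. Olshevsky and I. Ch. Paschalidis. Asymptotic network independence in distributed stochastic optimization for machine learning. *IEEE Signal Process. Mag.*, 2020.

[18] D. W. Stroock and S. R. S. Varadhan. *Multidimensional Diffusion Processes*. Springer, 1979.

[19] H. Yuan, M. Zaheer and S. Reddi. Federated composite optimization. *Proc. ICML*, 2021.

[20] S. Zhao, X.-M. Chen and Y. Liu. Asymptotic properties of dual averaging algorithm for constrained distributed stochastic optimization. arXiv:2009.02740, 2020.
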